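# The Resolution Limit of Algorithmic-Information Hierarchies in Digital Twinning and Signal Processing

Claude

*Autonomous unpublished manuscript*

*Abstract*— Böck, Boche, and Fitzek ordered the digital representations of periodic functions by fractional smoothness and showed that no level of this hierarchy can verify the norm bounds of a higher one. We determine how small the gap between two levels can be. Let the gap be a nondecreasing, upper semicomputable integer weight on the Fourier coefficients. The weighted norm bound is verifiable from the unweighted representation if and only if the weight is bounded by a computable function of the *inverse busy beaver function*. In particular, some unbounded weights are verifiable. Counterexamples in the form of *computable sequences* disappear at a different threshold, namely when the weight grows more slowly than every unbounded nondecreasing computable function. Between the two thresholds, we construct numberings that have the same computable sequences and are ordered like the power set of $\mathbb N$. Consequently, when numberings are compared by the properties they verify, a partial order embeds between two levels of the Wiener-algebra hierarchy, or of the $\ell^p$-hierarchy, if and only if it embeds into that power set.

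## I. INTRODUCTION

A *digital twin* is a finite description of a physical entity. Which safety conditions an algorithm can certify from the twin depends on the format of that description. Böck, Boche, and Fitzek [1] formalize this dependence as *algorithmic information*. For the *Wiener algebra* of periodic functions, they exhibit a strict hierarchy of formats indexed by a rational order of smoothness. They state a parallel result for the $\ell^p$-spaces.

Two levels of the Wiener-algebra hierarchy differ by a power of $n$ on the $n$th Fourier coefficient. One might expect every unbounded factor to produce a new level. We show that this is false and locate the exact point of failure.

In the simplest case, let $y_n(f)$ be the amplitude of the $n$th harmonic of $f$, and let $f$ be given by a program that approximates it in the Wiener norm $\sum_n y_n(f)$. Let $w$ be a nondecreasing sequence of positive integers that can be computably approximated from above. For the safety condition

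$$\sum_{n=0}^\infty w_n\,y_n(f)<1, \tag{1}$$

we prove the following.

- Condition (1) is semi-decidable along each computable sequence of functions if and only if $w$ is eventually below every unbounded nondecreasing computable function (Theorem 1).
- A single algorithm semi-decides (1) for all programs if and only if $w_n\le F(\beta(n))$ for some computable $F$, where $\beta$ is the inverse busy beaver function. Otherwise, no nonempty property that implies (1) is semi-decidable (Theorem 2).
- Unbounded weights of the first kind occur in exactly the *high* recursively enumerable degrees. Those of the second kind occur only in the degree of the halting problem (Theorem 3).

The separations in [1] are obtained from computable sequences, so that method cannot reach the region between the two thresholds. This region contains a copy of the power set of $\mathbb N$ (Theorem 4). As a result, we can characterize the partial orders that fit between two levels of either hierarchy (Theorem 5). Theorems 1–4 apply to every infinite-dimensional effective Banach space, with errors of finite-dimensional approximation in place of Fourier tails.

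*A. Notation, Nomenclature and General Remarks*

We write $D(g)$ for the domain of a partial function $g$. A *recursive* function is total unless we call it partial, and "r.e." stands for recursively enumerable. We fix an admissible enumeration $(\varphi_e)_{e\in\mathbb N}$ of the partial recursive functions, a recursive pairing bijection $\langle\cdot,\cdot\rangle$, and an enumeration in stages of the halting set $\mathcal K$. The power set of $\mathbb N$, ordered by inclusion, is $\mathcal P(\mathbb N)$. An *embedding* of orders both preserves and reflects the order relation.

## II. MOTIVATION: THE RESOLUTION OF A HIERARCHY

A *numbering* of a set $\mathcal X$ is a partial surjection $\mathsf M$ from $\mathbb N$ onto $\mathcal X$. If $\mathsf M(r)=f$, then $r$ is a *realizer* of $f$. A sequence $(f_i)_{i\in\mathbb N}$ is *$\mathsf M$-computable* if $f_i=\mathsf M(g(i))$ for a recursive $g$. For $\mathcal Y\subseteq\mathcal X$, we denote by $\mathsf M|\mathcal Y$ the restriction of $\mathsf M$ to the realizers of elements of $\mathcal Y$.

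We call a property $P\subseteq\mathcal X$ *$\mathsf M$-verifiable* if some partial recursive $g$ satisfies

$$\forall r\in D(\mathsf M).\quad r\in D(g)\iff \mathsf M(r)\in P.$$

As is customary, $g$ may behave arbitrarily outside $D(\mathsf M)$, and we read the *implementations* of [1] in this sense. Following [1], we compare two numberings of the same set by writing

- $\mathsf M\preceq_\mu\mathsf M'$ if every $\mathsf M$-verifiable property is $\mathsf M'$-verifiable;
- $\mathsf M\le_{\mathrm T}\mathsf M'$ if a partial recursive function converts each $\mathsf M'$-realizer into an $\mathsf M$-realizer of the same element.

The second relation implies the first. In both, the right-hand side carries at least as much information as the left. We write $\simeq_{\mathrm T}$ for mutual convertibility.

Let $S$ be a set of safe states. An algorithm maintains *GO integrity* if the property it verifies is contained in $S$. The best outcome is that $S$ itself is verifiable. The worst is that only its empty subset is, so that the system is never allowed to operate.

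If $S$ is verifiable, then $\{i\mid f_i\in S\}$ is r.e. for every computable sequence $(f_i)_{i\in\mathbb N}$. Theorems 1 and 3 of [1] separate levels through sequences that violate this necessary condition. This leads to our question.

> **Resolution.** *By how much must a norm be strengthened before its bounds require additional algorithmic information? How much of the resulting hierarchy can computable sequences detect?*

## III. BACKGROUND: COMPUTABLE ANALYSIS

We refer to [2] for computable analysis and to [3] for recursion theory. The standard source of counterexamples is the First Main Theorem of Pour-El and Richards [2]. It states that a closed linear operator acting computably on an effective generating set preserves computability exactly when it is bounded. This suggests boundedness as the threshold in our question, but two other lines of work show that programs behave more subtly.

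First, Friedberg [4] found a property that is verifiable from programs without being open. Hoyrup and Rojas [5] showed that, for verification, a program is worth exactly the approximations it produces together with an upper bound on the Kolmogorov complexity of the object. They also described the topology generated by the verifiable subsets of $\mathbb N\cup\{\infty\}$ and constructed a nonempty verifiable subset of Cantor space with empty interior. Their work is the closest to our Theorem 2, whose positive part uses their idea that a program bounds the complexity of everything computed from it. The switching argument in Lemma 3 goes back to the continuity theorem of Kreisel, Lacombe, Shoenfield, and Ceitin [6], [7]; cf. [5, Lemma 3.1].

Second, a map is *Banach–Mazur computable* if it preserves computable sequences, and *Markov computable* if it is computable on realizers. Hertling [8] separated these notions on the computable reals, and Bauer and Simpson [9] extended the separation to computable complete metric spaces without isolated points. Appending the value of such a function to each realizer already gives one numbering that is strictly larger under $\le_{\mathrm T}$ and has the same computable sequences. The numberings below come from norms, and we obtain exact growth thresholds and the possible order types.

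We use the recursion theorem with parameters [3] and the following results. A function is *dominant* if it eventually exceeds every recursive function. An r.e. degree $\mathbf a$ is *high* if $\mathbf a'=\mathbf 0''$.

- (Martin [10].) An r.e. degree computes a dominant function if and only if it is high. Every high r.e. degree contains an r.e. set with infinite complement $\{p_0<p_1<\cdots\}$ such that $k\mapsto p_k$ is dominant.
- (Sacks [11].) There is a high r.e. degree that does not compute $\mathcal K$.

**Definition 1** ($\mathbb B_\mu$ and $\mathsf N$)**.** *An* effective Banach space *is a real Banach space $\mathbb B$ with a sequence $(b_n)_{n\in\mathbb N}$ of dense span such that $(\|d_i\|)_{i\in\mathbb N}$ is a computable sequence of reals. Here $(d_i)_{i\in\mathbb N}$ effectively lists the rational linear combinations of the $b_n$, with $d_0=0$. We set $\mathsf N(r):=f$ if $\varphi_r$ is total and $\|f-d_{\varphi_r(m)}\|\le2^{-m}$ for all $m$. The range of $\mathsf N$ is denoted by $\mathbb B_\mu$.*

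The next definition isolates the properties of Fourier tails that we need.

**Definition 2** (Grading)**.** *A* grading *of $\mathbb B$ consists of seminorms $(t_n)_{n\in\mathbb N}$ and an $\mathsf N$-computable sequence $(u_n)_{n\in\mathbb N}$ such that*

- *$\|f\|=t_0(f)\ge t_1(f)\ge\cdots$ and $t_n(f)\to0$ for every $f\in\mathbb B$;*
- *the double sequence $(t_n(d_i))_{n,i\in\mathbb N}$ is computable;*
- *$\|u_n\|\le1$, $t_n(u_n)\ge1/2$, and $t_{n+1}(u_n)=0$ for all $n$.*

*A* test space *is a subset of $\mathbb B_\mu$ that is closed under addition and contains all rational multiples of all $u_n$.*

Since $t_n\le\|\cdot\|$, we can compute $t_n(f)$ from $n$ and an $\mathsf N$-realizer of $f$. Test spaces model promises about the input, such as additional smoothness.

**Lemma 1.** *Every infinite-dimensional effective Banach space has a grading.*

*Proof (Lemma 1).* The distance from a computable vector to the span of finitely many linearly independent computable vectors is uniformly computable. Indeed, we can compute a positive lower bound for the norm of their combinations with coefficients on the unit sphere. This confines the minimization to a known cube of coefficients.

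We select an independent sequence from $(b_n)_{n\in\mathbb N}$. At step $\langle j,k\rangle$, approximate the distance from $b_j$ to the span of the vectors selected so far, with error less than $2^{-k}$. Select $b_j$ if the rational approximation exceeds $2^{-k}$. The selected vectors are independent and have dense span, so there are infinitely many.

Let $E_n$ be the span of the first $n$ of them, and put $t_n(f):=\operatorname{dist}(f,E_n)$. By Riesz's lemma, some rational combination $u_n$ of the first $n+1$ selected vectors satisfies $\|u_n\|<1$ and $t_n(u_n)>1/2$. We find one by search. □

## IV. THE ALGORITHMIC-INFORMATION HIERARCHY OF WEIGHTED NORMS

Throughout this section, $\mathbb B$ is an effective Banach space with a fixed grading.

A *weight* is a nondecreasing sequence $w=(w_n)_{n\in\mathbb N}$ of positive integers. It is *upper semicomputable* if $w_n=\lim_s w_{n,s}$ for a recursive array of integers that is nonincreasing in $s$. For $f\in\mathbb B$, define the weighted tails

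$$R^w_m(f):=\sum_{n\ge m}w_n\big(t_n(f)-t_{n+1}(f)\big)=w_mt_m(f)+\sum_{n>m}(w_n-w_{n-1})\,t_n(f), \tag{2}$$

with values in $[0,\infty]$. The two expressions agree by rearrangement of nonnegative terms. The first shows that $R^w_m$ is monotone in $w$ and nonincreasing in $m$. The second shows that it is subadditive and absolutely homogeneous. We put

$$\|f\|_w:=R^w_0(f)\ge\|f\|,\qquad S_w:=\{f\in\mathbb B_\mu\mid\|f\|_w<1\}.$$

From (2) and Definition 2, we obtain

$$w_mt_m(f)\le R^w_m(f)\le\|f\|_w, \tag{3}$$

$$w_n/2\le\|u_n\|_w\le w_n,\qquad R^w_{n+1}(u_n)=0. \tag{4}$$

For $n_0<n_1<\cdots$, summing over the blocks $n_l\le n<n_{l+1}$ gives

$$R^w_{n_k}(f)\le\sum_{l\ge k}w_{n_{l+1}}\,t_{n_l}(f). \tag{5}$$

**Definition 3** ($\mathbb B^w_\mu$ and $\mathsf N_w$)**.** *We set $\mathsf N_w(r):=f$ if $\varphi_r$ is total and, for every $m$, the value $\varphi_r(m)=\langle i,\nu\rangle$ satisfies*

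$$\|f-d_i\|\le2^{-m}\quad\text{and}\quad R^w_\nu(f)\le2^{-m}.$$

*The range of $\mathsf N_w$ is denoted by $\mathbb B^w_\mu$.*

As in [1], a realizer thus includes a modulus of convergence for the weighted tails. For the constant weight $\mathbf 1$, we have $R^{\mathbf 1}_m=t_m$ and hence $\mathsf N_{\mathbf 1}\simeq_{\mathrm T}\mathsf N$.

**Lemma 2.** *Let $v$ and $w$ be weights.*

1) *If $v=O(w)$, then $\mathsf N_w$-realizers can be effectively converted into $\mathsf N_v$-realizers.*
2) *Addition is computable on $\mathsf N_w$-realizers.*
3) *If $w$ is upper semicomputable, then $S_w\cap\mathbb B^w_\mu$ is $\mathsf N_w$-verifiable.*

*Proof (Lemma 2).* If $v\le2^cw$, then $R^v_m\le2^cR^w_m$, so it suffices to shift the precision by $c$. To add two elements at precision $m$, evaluate both realizers at $m+1$, add the approximations, and take the larger of the two values $\nu$.

Finally, let $\nu(m)$ be the second component of $\varphi_r(m)$, where $\mathsf N_w(r)=f$. Then

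$$\|f\|_w=\inf_{m,s}\Big(2^{-m}+\sum_{n<\nu(m)}w_{n,s}\big(t_n(f)-t_{n+1}(f)\big)\Big).$$

The terms are computable from $r,m,s$, and we search for one below $1$. □

Our lower bounds for realizers rest on the following lemma.

**Lemma 3.** *Let $v$ and $w$ be weights.*

1) *Let $g$ be a partial recursive function defined on all $\mathsf N_w$-realizers of $0$. There are recursive functions $\rho$ and $G\ge1$ such that $g(\rho(e))$ is defined for every $e$, and*

$$\varphi_e(0)=\langle n,j\rangle\ \text{ and }\ j\ge w_n\quad\Longrightarrow\quad\mathsf N_w(\rho(e))=\frac{u_n}{jG(e)}.$$

2) *Let $\mathcal X\subseteq\mathbb B^w_\mu$ be a test space. If $S_v\cap\mathcal X$ has a nonempty $\mathsf N_w|\mathcal X$-verifiable subset, there is a recursive $H\ge1$ such that*

$$\varphi_e(0)=\langle n,j\rangle\ \text{ and }\ j\ge w_n\quad\Longrightarrow\quad v_n<jH(e). \tag{6}$$

*Proof (Lemma 3).*

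*Statement 1.* The recursion theorem with parameters yields a recursive $\rho$ such that $\varphi_{\rho(e)}(m)$ is computed as follows. Run $g$ on input $\rho(e)$ for $m$ steps.

- If it has not halted, output $\langle0,0\rangle$.
- If it has halted after exactly $T\le m$ steps, compute $\varphi_e(0)=\langle n,j\rangle$, diverging if this value is undefined or $j=0$. Output $\langle i,n+1\rangle$ for some $i$ with $\|2^{-T}u_n/j-d_i\|\le2^{-m}$.

If $g(\rho(e))$ were undefined, $\rho(e)$ would realize $0$, contradicting the assumption on $g$. Hence the running time $T=T(e)$ is a total recursive function. Put $G(e):=2^{T(e)}$.

Suppose that $\varphi_e(0)=\langle n,j\rangle$ with $j\ge w_n$, and let $f:=2^{-T}u_n/j$. By (4), we have $\|f\|\le R^w_0(f)\le2^{-T}$, so the outputs for $m<T$ are valid for $f$. The outputs for $m\ge T$ are valid because $R^w_{n+1}(f)=0$.

*Statement 2.* Let $P$ be the verifiable subset, and fix a realizer of some $f_0\in P$. Let $g$ add $f_0$ to its input, using Lemma 2, and then run the verifier of $P$. Statement 1 applies to $g$. Under the premise of (6), the element $f_0+u_n/(jG(e))$ of $\mathcal X$ is therefore accepted. Both this element and $f_0$ lie in $S_v$, so

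$$v_n/2\le\|u_n\|_v<2jG(e).$$

Take $H:=4G$. □

We now introduce the two growth conditions. The *inverse busy beaver function*

$$\beta(n):=\min\{e\mid\varphi_e(0)\text{ is defined and }\varphi_e(0)\ge n\}$$

is nondecreasing and unbounded. It is upper semicomputable: start with an index of the constant $n$, and decrease the estimate whenever a smaller suitable index is found.

**Definition 4** (Slow and negligible weights)**.** *A weight $w$ is*

- slow *if, for every recursive $g$, we have $w_{g(k)}\le k$ for all sufficiently large $k$;*
- negligible *if there is a recursive $F$ such that $w_n\le F(\beta(n))$ for all $n$.*

By passing to inverse functions, $w$ is slow exactly when, for every unbounded nondecreasing recursive $h$, we have $w_n\le h(n)$ for all large $n$. In the second condition, we may take $F$ positive and nondecreasing.

**Theorem 1.** *For a weight $w$, the following are equivalent.*

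1) *The weight $w$ is slow.*
2) *The numberings $\mathsf N$ and $\mathsf N_w$ have the same computable sequences. In particular, $\mathbb B^w_\mu=\mathbb B_\mu$.*
3) *We have $\|f\|_w<\infty$ for every $f\in\mathbb B_\mu$.*

*If $w$ is upper semicomputable, they are also equivalent to:*

4) *For every $\mathsf N$-computable sequence $(f_i)_{i\in\mathbb N}$, the set $\{i\mid f_i\in S_w\}$ is r.e.*

*Proof (Theorem 1).*

*1 ⇒ 2.* Every $\mathsf N_w$-computable sequence is $\mathsf N$-computable. Conversely, let $(f_i)_{i\in\mathbb N}$ be $\mathsf N$-computable. By search, we find a strictly increasing recursive sequence $(n_k)_{k\in\mathbb N}$ with

$$t_{n_k}(f_i)<\frac{2^{-k}}{k+1}\qquad\text{for all }i\le k.$$

Since $w$ is slow, there is a constant $k_0$ such that $w_{n_k}\le k$ for $k\ge k_0$. By (5), we have $R^w_{n_k}(f_i)\le2^{1-k}$ whenever $k\ge\max\{i,k_0\}$. This supplies the moduli of Definition 3, uniformly in $i$.

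*2 ⇒ 3.* Every element of $\mathbb B^w_\mu$ has a finite weighted tail, and hence a finite weighted norm.

*3 ⇒ 1.* Suppose that $g$ is recursive and $w_{g(k)}>k$ for infinitely many $k$. Increasing $g$, we may assume that it is strictly increasing. Put

$$n_l:=g(5^{l+1}),\qquad f:=\sum_{l=0}^\infty4^{-l}u_{n_l}\in\mathbb B_\mu.$$

The seminorm $t_{n_l}$ vanishes on $u_{n_i}$ for $i<l$. Therefore

$$t_{n_l}(f)\ge\frac{4^{-l}}2-\sum_{i>l}4^{-i}=\frac{4^{-l}}6.$$

Infinitely many intervals $[5^l,5^{l+1})$ contain a $k$ with $w_{g(k)}>k$. For these $l$, we have $w_{n_l}>5^l$, and (3) gives $\|f\|_w\ge(5/4)^l/6$. Thus $\|f\|_w=\infty$.

*2 ⇒ 4.* This follows from Statement 3 of Lemma 2.

*4 ⇒ 3.* Suppose that $f\in\mathbb B_\mu$ and $\|f\|_w=\infty$. Let $f_i:=2^{-s}f$ if $i$ enters $\mathcal K$ at stage $s$, and let $f_i:=0$ if $i\notin\mathcal K$. This sequence is $\mathsf N$-computable, but $\{i\mid f_i\in S_w\}=\mathbb N\setminus\mathcal K$ is not r.e. □

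The constant $k_0$ in this proof depends on the sequence. To treat all realizers with one algorithm, we must be able to compute such a constant. The next theorem determines when that is possible.

**Theorem 2.** *For a weight $w$ and any test space $\mathcal X$, the following are equivalent.*

1) *The weight $w$ is negligible.*
2) *We have $\mathbb B^w_\mu=\mathbb B_\mu$ and $\mathsf N_w\simeq_{\mathrm T}\mathsf N$.*
3) *The set $S_w\cap\mathcal X$ has a nonempty $\mathsf N|\mathcal X$-verifiable subset.*

*If $w$ is upper semicomputable, they are also equivalent to:*

4) *The set $S_w$ is $\mathsf N$-verifiable.*

*Proof (Theorem 2).*

*1 ⇒ 2.* Let $w_n\le F(\beta(n))$, with $F$ positive, nondecreasing, and recursive. Choose a recursive $\lambda$ with $\varphi_{\lambda(a,k)}(0)=\varphi_a(k)$, and put $J(k):=\max_{a\le k}F(\lambda(a,k))$. Whenever $\varphi_a(k)$ is defined, we have $\beta(\varphi_a(k))\le\lambda(a,k)$. Hence

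$$w_{\varphi_a(k)}\le J(k)\qquad\text{if }k\ge a\text{ and }\varphi_a(k)\text{ is defined}.$$

From an $\mathsf N$-realizer of $f$, compute an index $a$ of a strictly increasing recursive function $k\mapsto n_k$ that satisfies

$$t_{n_k}(f)<2^{-k}/J(k+1).$$

By (5), we have $R^w_{n_k}(f)\le2^{1-k}$ for all $k\ge a$. Since the number $a$ is known, we obtain an $\mathsf N_w$-realizer of $f$ effectively. The opposite conversion discards the modulus.

*1 ⇒ 3.* With $F$ as above, $w':=F\circ\beta$ is an upper semicomputable negligible weight, and $w\le w'$. By the previous implication and Lemma 2, the set $S_{w'}$ is $\mathsf N$-verifiable. It satisfies $0\in S_{w'}\subseteq S_w$.

*3 ⇒ 1.* Apply Statement 2 of Lemma 3 with $(w,\mathbf 1)$ in place of $(v,w)$. We obtain a recursive $H$ such that

$$\varphi_e(0)=\langle n,1\rangle\quad\Longrightarrow\quad w_n\le H(e). \tag{7}$$

Choose a recursive $\pi$ with $\varphi_{\pi(e)}(0)=\langle\varphi_e(0),1\rangle$. For any $n$, the number $n':=\varphi_{\beta(n)}(0)$ is at least $n$. Thus $w_n\le w_{n'}\le H(\pi(\beta(n)))$, and $w$ is negligible.

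*2 ⇒ 1.* It suffices to establish (7) for some recursive $H$. By Theorem 1, $w$ is slow, so $w_n\le n+c$ for some integer $c\ge0$ and all $n$.

Given an $\mathsf N_{\mathbf 1}$-realizer $r$ of $f$, convert it into an $\mathsf N_w$-realizer and evaluate that realizer at $m=0$. Its second component defines a partial recursive function $g$ with $R^w_{g(r)}(f)\le1$. Apply Statement 1 of Lemma 3 to $g$ and the weight $\mathbf 1$, and suppose that $\varphi_e(0)=\langle n,1\rangle$.

If $n<g(\rho(e))$, then $w_n\le g(\rho(e))+c$. Otherwise, (3) gives

$$w_n/2\le R^w_n(u_n)\le R^w_{g(\rho(e))}(u_n)\le G(e).$$

Hence (7) holds for the total recursive function $H(e):=g(\rho(e))+c+2G(e)$.

*Statement 4.* For upper semicomputable $w$, Statement 2 implies Statement 4 by Lemma 2. Statement 4 implies Statement 3 because $0\in S_w$. □

The weight $\beta+1$ is unbounded and negligible. It therefore defines a strictly stronger norm whose realizers carry no additional information. We next show that, among upper semicomputable weights, such a collapse requires the full strength of the halting problem. This also separates the two thresholds.

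**Theorem 3.**

1) *Let $v$ and $w$ be upper semicomputable weights that together do not compute $\mathcal K$, and let $\mathcal X\subseteq\mathbb B^v_\mu\cap\mathbb B^w_\mu$ be a test space. Then*

$$\mathsf N_v|\mathcal X\preceq_\mu\mathsf N_w|\mathcal X\iff\mathsf N_v|\mathcal X\le_{\mathrm T}\mathsf N_w|\mathcal X\iff v=O(w).$$

2) *Every unbounded, upper semicomputable, negligible weight has Turing degree $\mathbf 0'$.*
3) *The Turing degrees of the unbounded, upper semicomputable, slow weights are exactly the high r.e. degrees.*

*Consequently, some upper semicomputable weight is slow but not negligible.*

*Proof (Theorem 3).*

*Statement 1.* The implications from right to left follow from Lemma 2. Assume the leftmost relation. By Lemma 2, the nonempty set $S_v\cap\mathcal X$ is then $\mathsf N_w|\mathcal X$-verifiable, so (6) holds for some recursive $H$. Suppose that $v_n/w_n$ is unbounded. We decide $\mathcal K$ from $v$ and $w$, adapting Martin's completeness argument for effectively simple sets [12].

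By the recursion theorem with parameters, there is a recursive map $k\mapsto e_k$ such that $\varphi_{e_k}(0)$ behaves as follows. It waits until $k$ enters $\mathcal K$, say at stage $s$. It then searches for the least $n$ with

$$v_{n,s}\ge H(e_k)\,w_{n,s}$$

and outputs $\langle n,w_{n,s}\rangle$.

Using $v$ and $w$ as oracles, compute the least $n^*$ with $v_{n^*}\ge H(e_k)w_{n^*}$. Then compute a stage $s^*$ by which both approximations have reached their limits at all $n\le n^*$. If $k$ entered $\mathcal K$ at a stage $s\ge s^*$, we would have $\varphi_{e_k}(0)=\langle n^*,w_{n^*}\rangle$, contradicting (6). So $k\in\mathcal K$ if and only if $k$ enters before stage $s^*$. This contradicts the hypothesis on $v$ and $w$.

*Statement 2.* An upper semicomputable weight $w$ has the degree of the r.e. set $\{\langle n,j\rangle\mid w_n\le j\}$. If $w$ is negligible, then $\mathsf N_w\le_{\mathrm T}\mathsf N_{\mathbf 1}$ by Theorem 2. If it is also unbounded, Statement 1 forces it to compute $\mathcal K$.

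*Statement 3.* Let $w$ be unbounded, upper semicomputable, and slow. Put $W(k):=\min\{n\mid w_n>k\}$. The inequality $w_{g(k)}\le k$ implies $g(k)<W(k)$, so $W$ is dominant. Hence the r.e. degree of $w$ is high.

Conversely, in a given high r.e. degree, choose an r.e. set whose complement $\{p_0<p_1<\cdots\}$ has a dominant enumeration. Define

$$a_n:=1+\big|\{k\mid p_k<n\}\big|. \tag{8}$$

This weight is upper semicomputable, has the given degree, and takes every positive integer value. For recursive $g$ and large $k$, we have $p_{k-1}\ge g(k)$ and therefore $a_{g(k)}\le k$. Thus $a$ is slow.

The final claim follows by choosing a high r.e. degree that does not compute $\mathcal K$. □

The gap between the thresholds contains an entire hierarchy that computable sequences cannot detect.

**Theorem 4.** *There is a family $(w^Z)_{Z\subseteq\mathbb N}$ of slow, non-negligible weights such that the numberings $\mathsf N^Z:=\mathsf N_{w^Z}$ satisfy the following.*

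1) *Each $\mathsf N^Z$ is a numbering of $\mathbb B_\mu$ with the same computable sequences as $\mathsf N$.*
2) *For every test space $\mathcal X$ and all $Y,Z\subseteq\mathbb N$,*

$$\mathsf N^Y|\mathcal X\preceq_\mu\mathsf N^Z|\mathcal X\iff\mathsf N^Y|\mathcal X\le_{\mathrm T}\mathsf N^Z|\mathcal X\iff Y\subseteq Z.$$

*The weight $w^Z$ is upper semicomputable whenever $Z$ is recursive.*

*Proof (Theorem 4).* Take $a$ from (8), in a degree that does not compute $\mathcal K$. Define

$$h_Z(j):=\begin{cases}(j+1)!,&\text{if }j=\langle i,k\rangle\text{ with }i\in Z,\\ j!,&\text{otherwise,}\end{cases}\qquad w^Z_n:=h_Z(a_n).$$

Since $h_Z(j)\le(j+1)!\le h_Z(j+1)$, each $w^Z$ is a weight. For recursive $Z$, it is upper semicomputable and computable from $a$. No $w^Z$ is negligible, because $w^Z\ge a$ and $a$ is not negligible by Theorem 3.

*Statement 1.* Let $g$ be recursive and, without loss of generality, nondecreasing. Since $a$ is slow, we have $a_{g((j+2)!)}\le j$ for all large $j$. For such $j$ and $(j+1)!\le k<(j+2)!$, it follows that

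$$w^Z_{g(k)}\le h_Z(j)\le(j+1)!\le k.$$

So $w^Z$ is slow, and Theorem 1 applies.

*Statement 2.* If $Y\subseteq Z$, then $w^Y\le w^Z$, and Lemma 2 gives both order relations.

Conversely, suppose that $\mathsf N^Y|\mathcal X\preceq_\mu\mathsf N^Z|\mathcal X$ and that $i\in Y\setminus Z$. Put $v:=w^{\{i\}}$ and $w:=w^{\mathbb N\setminus\{i\}}$. Then

$$\mathsf N_v|\mathcal X\preceq_\mu\mathsf N^Y|\mathcal X\preceq_\mu\mathsf N^Z|\mathcal X\preceq_\mu\mathsf N_w|\mathcal X.$$

Both $v$ and $w$ are upper semicomputable and computable from $a$, so Theorem 3 yields $v=O(w)$. However, $v_n/w_n=a_n+1$ whenever $a_n$ has the form $\langle i,k\rangle$. As $a$ takes every positive value, this ratio is unbounded, a contradiction. □

## V. THE HIERARCHIES OF PERIODIC FUNCTIONS AND ASYMPTOTICALLY VANISHING SEQUENCES

We now apply these results to the spaces of [1]. For

$$f(\theta)=x_0+\sum_{n\ge1}\big(x_{2n}\cos n\theta+x_{2n-1}\sin n\theta\big),$$

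let $y_0:=|x_0|$ and $y_n:=(x_{2n}^2+x_{2n-1}^2)^{1/2}$ for $n\geq 1$. For rational $\tau\ge0$, the space $\mathbb A^\tau$ carries the norm

$$\|f\|_{\mathbb A,\tau}:=\max\Big\{\sum_{n\ge0}y_n,\ \sum_{n\ge1}n^\tau y_n\Big\}.$$

A realizer in the numbering $\mathsf N_{\mathbb A,\tau}$ of [1] provides the coefficients and a modulus for the tails. By truncation, this numbering is equivalent to the numbering $\mathsf N$ of Definition 1 for the trigonometric system. We grade $\mathbb A^\tau$ by $t_0:=\|\cdot\|_{\mathbb A,\tau}$, $u_0:=1$, and

$$t_n(f):=\sum_{m\ge n}m^\tau y_m,\qquad u_n(\theta):=n^{-\tau}\cos n\theta\qquad(n\ge1).$$

Then $R^w_m(f)=\sum_{n\ge m}w_nn^\tau y_n$ for $m\ge1$. For $\tau=0$, the set $S_w$ is given by (1). A higher level $\mathsf N_{\mathbb A,\sigma}$ of [1] corresponds, up to $\simeq_{\mathrm T}$, to the weight $w_n=\lceil(n+1)^{\sigma-\tau}\rceil$.

**Corollary 1.** *Let $\tau\ge0$ be rational, and let $w$ be any weight.*

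1) *The set $S_w$ is $\mathsf N_{\mathbb A,\tau}$-verifiable if and only if $w$ is upper semicomputable and negligible.*
2) *If $w$ is not negligible, no nonempty subset of $S_w$ is $\mathsf N_{\mathbb A,\tau}$-verifiable. The same holds after restricting the numbering to trigonometric polynomials.*

*Proof (Corollary 1).* In this grading, $\|u_n\|_w=w_n$. For $j\ge1$, we thus have $w_n<j$ if and only if $u_n/j\in S_w$. Verifiability of $S_w$ therefore makes $w$ upper semicomputable. The computable trigonometric polynomials form a test space, and Theorem 2 gives the remaining claims. □

Two examples for $\tau=0$ show what happens at the thresholds. For $w=\beta+1$, the condition

$$\sum_{n=0}^\infty\big(\beta(n)+1\big)\,y_n(f)<1$$

is verifiable from the lowest level of the hierarchy. It is convex, and by (3), it forces the Fourier tails to vanish uniformly. It thus defines a relatively compact subset of the Wiener algebra, which has empty interior. An algorithm that merely queried approximations of $f$ could not verify it, since such algorithms accept open sets.

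For the weight $w=a$ in the proof of Theorem 4, every computable sequence of twin states has its own algorithm that recognizes exactly the safe time steps. Nevertheless, the only property that implies safety and is verifiable from arbitrary realizers is the empty one. The identity map from $\mathsf N_{\mathbb A,0}$ to $\mathsf N_a$ is a *linear* map that is Banach–Mazur computable but not Markov computable.

For rational $\tau>1$, we regard $\ell^\tau$ as a real Banach space. Its numbering $\mathsf N_{\ell,\tau}$ from [1] is again equivalent to that of Definition 1. With $I_m:=\{2^m,\ldots,2^{m+1}-1\}$, put $t_0:=\|\cdot\|_{\ell,\tau}$ and

$$t_n(f):=\sup_{m\ge n}\,2^{m(1/\tau-1)}\sum_{j\in I_m}|f(j)|\quad(n\ge1),\qquad u_n:=2^{-n/\tau}\,\mathbb 1_{I_n}\quad(n\ge0).$$

By Hölder's inequality, the $m$th term of the supremum is at most the $\ell^\tau$-norm of $f$ on $I_m$. Hence $t_n(f)$ decreases to zero from $t_0(f)$. For finitely supported $f$, the supremum is a finite maximum. Moreover, $\|u_n\|_{\ell,\tau}=t_n(u_n)=1$ and $t_{n+1}(u_n)=0$, so this is a grading.

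As in [1], we write $\mathsf N_{\mathbb A,\tau|\sigma}:=\mathsf N_{\mathbb A,\tau}|\mathbb A^\sigma_\mu$ and $\mathsf N_{\ell,\tau|\sigma}:=\mathsf N_{\ell,\tau}|\ell^\sigma_\mu$.

**Theorem 5.** *For rational $\tau$ and $\sigma$, let $(\mathsf L,\mathsf M)$ be one of the pairs*

$$(\mathsf N_{\mathbb A,\tau|\sigma},\mathsf N_{\mathbb A,\sigma})\ \text{ with }0\le\tau<\sigma,\qquad(\mathsf N_{\ell,\tau|\sigma},\mathsf N_{\ell,\sigma})\ \text{ with }1\le\sigma<\tau,$$

*and let $\mathcal X$ be the common range of $\mathsf L$ and $\mathsf M$. For a partial order $Q$, the following are equivalent.*

1) *The order $Q$ embeds into $\mathcal P(\mathbb N)$.*
2) *With respect to $\preceq_\mu$, the order $Q$ embeds into the numberings of $\mathcal X$ between $\mathsf L$ and $\mathsf M$.*
3) *With respect to $\preceq_\mu$ and $\le_{\mathrm T}$ simultaneously, $Q$ embeds into the numberings of $\mathcal X$ that lie strictly between $\mathsf L$ and $\mathsf M$ and have the same computable sequences as $\mathsf L$.*

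*Proof (Theorem 5).*

*1 ⇒ 3.* Let $\mathbb B$ be $\mathbb A^\tau$ or $\ell^\tau$, graded as above. Then $\mathcal X$ is a test space and $\mathsf L\simeq_{\mathrm T}\mathsf N|\mathcal X$. For $f\in\mathcal X$ and $n\ge1$, we have, respectively,

$$t_n(f)\le n^{\tau-\sigma}\|f\|_{\mathbb A,\sigma},\qquad t_n(f)\le2^{-n(1/\sigma-1/\tau)}\|f\|_{\ell,\sigma},$$

the latter by Hölder's inequality. From an $\mathsf M$-realizer of $f$, we can therefore compute an $\mathsf N$-realizer and an integer $C$ with $t_n(f)\le C\delta_n$ for $n\ge1$. Here $(\delta_n)_{n\ge1}$ is a fixed computable sequence that decreases to zero.

Choose a strictly increasing recursive sequence $(n_k)_{k\in\mathbb N}$ of positive integers with $\delta_{n_k}<2^{-k}/(k+1)$. If $w$ is slow, then $w_{n_k}\le k$ for all $k\ge k_0$, where $k_0$ does not depend on $f$. By (5), we have $R^w_{n_k}(f)\le C2^{1-k}$ for $k\ge k_0$. Hence $\mathsf N_w|\mathcal X\le_{\mathrm T}\mathsf M$.

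In particular, the numberings of Theorem 4 satisfy

$$\mathsf L\le_{\mathrm T}\mathsf N^\emptyset|\mathcal X\le_{\mathrm T}\mathsf N^Z|\mathcal X\le_{\mathrm T}\mathsf N^{\mathbb N}|\mathcal X\le_{\mathrm T}\mathsf M.$$

The sets $Z$ with $0\in Z$ and $1\notin Z$ form a copy of $\mathcal P(\mathbb N)$. For these sets, the two middle relations are strict in both quasiorders. Theorem 4 now gives Statement 3.

*3 ⇒ 2.* This is immediate.

*2 ⇒ 1.* Each partial recursive function verifies at most one property with respect to $\mathsf M$. We can therefore list the $\mathsf M$-verifiable properties as $P_0,P_1,\ldots$ To a numbering $\mathsf M'\preceq_\mu\mathsf M$, assign the set

$$\{j\mid P_j\text{ is }\mathsf M'\text{-verifiable}\}.$$

Every $\mathsf M'$-verifiable property occurs in the list. Hence $\preceq_\mu$ between two such numberings is equivalent to inclusion between the assigned sets. □

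Dedekind cuts embed $\mathbb R$ into $\mathcal P(\mathbb N)$, and $\mathcal P(\mathbb N)$ has antichains of the cardinality of the continuum. Both therefore occur between any two of the above levels, without any change in the computable sequences.

## VI. CONCLUSION

The polynomial gaps in the Wiener-algebra hierarchy of [1] can be replaced by every nondecreasing weight that is not bounded by a recursive function of the inverse busy beaver function. For all remaining weights, the two levels coincide. Arguments by computable sequences stop at the earlier threshold of slow weights, and the numberings they fail to distinguish already realize every order type that is possible between two levels under $\preceq_\mu$.

For digital twinning, this means that a specification of the computable states and trajectories does not determine which safety conditions can be certified. The realizers must be specified as well, even when the conditions are norm bounds.

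Our thresholds concern nondecreasing weights, and we make no claim about oscillating ones. We also leave open the general comparison of $\mathsf N_v$ and $\mathsf N_w$ when the two weights together compute the halting problem.
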